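\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,xspace}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\FeCA}{\textsc{FeCA}\xspace}
\newcommand{\FeLA}{\textsc{FeLA}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\Av}{\mathrm{Av}}

\title{A Jigsaw with No Missing Pieces:\\ Sharp Thresholds for Lossless One-Shot Federated Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-shot federated clustering aims to reconstruct the clusters of a decentralized dataset from one short message per client. For $k$ clusters drawn from balls of radius $r$, the guarantee of Xu et al.\ (2024) requires infinitely many IID samples and a separation of order at least $k^4r$, and it locates centers only approximately. In this paper, we propose \FeLA (Federated Lossless Aggregation), which returns exactly the $k$ cluster means of the pooled data. It works at separation $\kappa r$ for every $\kappa>2$, needs $O(\log k)$ pooled samples per cluster, and allows the data to be divided among the clients adversarially. The number of centroids it sends per client is $O(k)$ for $\kappa>2\sqrt2$, $O(k^2)$ for $\kappa>1+\sqrt2$, and at most $ke^{O(d)}$ in dimension $d$ for smaller $\kappa$. We prove matching lower bounds for all one-shot protocols, so both thresholds are sharp. When clients differ only in their cluster sizes, $k$ centroids up to a logarithmic factor suffice for every $\kappa>2$.
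\end{abstract}

\section{Introduction}

Federated learning (FL) fits a model to data that stays on many clients \citep{mcmahan2017}. When the data is unlabeled, a basic task is to find its clusters. The cheapest protocols are \emph{one-shot}: each client uploads a few centroids, and the server assembles the answer without asking for more.

\citet{xu2024} compare this task to a jigsaw puzzle. Their algorithm \FeCA runs Lloyd's algorithm on each client, discards spurious centroids, and groups the rest on the server. Their main theorem concerns the Stochastic Ball Model, with $k$ balls of radius $r$ whose centers have pairwise distances between $\Delta_{min}$ and $\Delta_{max}$. It assumes that every client has infinitely many samples from the same balanced mixture, and that for some $\lambda\ge3$ and $\eta\ge5$,
\begin{align}
\Delta_{max}\ge4\lambda^2k^4r,\qquad \Delta_{min}\ge10\eta\lambda k^2\sqrt{r\Delta_{max}}.\label{eq:old}
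\end{align}
The conclusion is that each output centroid is within $\frac4{5\eta}\Delta_{min}$ of some true center. Condition \eqref{eq:old} forces $\Delta_{min}\ge22500\,k^4r$. The theorem does not cover finite samples or heterogeneous clients, and it does not promise that every center is found.

The main obstacle to a stronger guarantee is that a client may be unable to cluster its own data. When the balls are close and a client sees only fragments of them, its points can fit several different clusterings. If it averages points from two balls, the server cannot undo the mistake. If it keeps all doubtful points apart, its message becomes long.

We determine the cost of this ambiguity. In our algorithm \FeLA, a client merges only points that lie in a common ball. The server assembles the resulting pieces using a score that such merging preserves at the true centers and cannot increase elsewhere. The output is \emph{lossless}: it equals the cluster means that one would compute from the pooled data and the true labels. In particular, all $k$ centers are found, with error tending to zero as the samples grow. The only separation needed is that the balls are disjoint.

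Table~\ref{tab:main} gives the communication cost. For arbitrary partitions it changes twice, at $\Delta_{min}=2\sqrt2\,r$ and at $\Delta_{min}=(1+\sqrt2)r$. We show that both changes occur for every one-shot protocol, whether or not it sends centroids.

\begin{table}[h]
\centering
\caption{\textbf{Centroids per client for lossless recovery when $\Delta_{min}\ge\kappa r$.} There are $M$ clients, the dimension is $d$, and constants depend on $\kappa$. The lower bounds hold in high dimension and are proved in bits (Theorem~\ref{thm:lower}).}
\label{tab:main}
\medskip
\begin{tabular}{lccc}
\toprule
Partition & $2<\kappa<1+\sqrt2$ & $1+\sqrt2<\kappa<2\sqrt2$ & $\kappa>2\sqrt2$\\
\midrule
Arbitrary & $e^{\Theta(d)}$ & $\Theta(k^2)$ & $\Theta(k)$\\
Label skew & $O(k\log(kM))$ & $O(k\log(kM))$ & $O(k)$\\
IID, large clients & $k$ & $k$ & $k$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

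\textbf{Federated clustering.}
The closest work is \citet{xu2024}, which builds on the description of $k$-means local minima by \citet{qian2021}. We keep their model and their three stages, but use a different procedure in each stage, and our proofs rely on neither paper. The one-shot method $k$-FED \citep{dennis2021} assumes that each local cluster holds a $1/m_0$ fraction of its global cluster, and its separation requirement grows with $m_0$ and $k$. It measures noise in spectral norm, so in high dimension it can also handle some overlapping balls, which we do not treat. Recent methods address unknown cluster numbers \citep{ibrahim2026,goyal2026} and fragmented clusters \citep{cai2026}. We know of no earlier separation threshold for the cost of lossless recovery.

\textbf{Distributed and streaming summaries.}
Distributed coresets \citep{balcan2013,cohen2026} approximate the clustering objective, and \citet{awasthi2019} give communication bounds for approximate clustering of stable instances. \citet{ackerman2014} propose keeping a \emph{refinement} of the target clustering by means of extra centers, and our clients follow this idea. They also show that merging closest pairs succeeds when every gap exceeds every diameter. The case $\kappa>4$ of our theorem is this known observation; our contribution lies in $2<\kappa\le4$. \citet{agarwal2010} identify the approximation factor $\sqrt2$ for streaming farthest-neighbor queries. The last inequality in Lemma~\ref{lem:level} and our exponential lower bound adapt their geometry.

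\textbf{Centralized recovery.}
The Stochastic Ball Model \citep{nellore2015} is a standard test for convex relaxations, which use the pooled data \citep{awasthi2015,li2020,delpia2021}. Our server score is an Epanechnikov kernel sum, similar to the contribution function in the dual certificates of \citet{awasthi2015} and \citet{delpia2021}. Removing one cluster at a time with this kernel was proposed by \citet{huang2018}. We need it to work on adversarially chosen summaries in place of data points.

\section{Background}

\textbf{Clustering.}
Let $k\ge2$, and let $\B_1,\dots,\B_k\subset\R^d$ be closed balls of radius $r$ with centers $\theta_1^*,\dots,\theta_k^*$. We assume
\[
\Delta_{min}:=\min_{s\ne s'}\|\theta_s^*-\theta_{s'}^*\|\ge\kappa r,\qquad\kappa>2,
\]
where $\|\cdot\|$ is the Euclidean norm. Cluster $X_s$ consists of $n_s$ uniform points of $\B_s$, and all points are independent. The dataset is $\sD=\bigcup_sX_s$. We write $\bar x_s$ for the mean of $X_s$.

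\textbf{Federated clustering.}
The dataset is divided into $\sD_1,\dots,\sD_M$, and client $m$ sees $\sD_m$ without labels. We consider two kinds of division.
\begin{itemize}
\item \textbf{Label skew.} Client $m$ receives $n_{m,s}\ge0$ points of $X_s$, chosen independently of their positions. The numbers $n_{m,s}$ are arbitrary. After conditioning on the labels, this includes IID and Dirichlet splits.
\item \textbf{Arbitrary partition.} An adversary sees all centers, points and labels, and then assigns the points to clients.
\end{itemize}

\subsection{Structure of Pure Pieces}

For a nonempty finite list $W$ of points, let $c_W$ be its mean and let $\rho_W^2=|W|^{-1}\sum_{x\in W}\|x-c_W\|^2$. Let $\Av_u(W)$ be the set of averages of $u$ entries of $W$, with repetition allowed. A \emph{piece} is a nonempty set $P\subseteq\sD$. It is \emph{pure} if $P\subseteq X_s$ for some $s$, in which case $c_P\in\B_s$ and $\rho_P\le r$. We use three classical facts.
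\begin{itemize}
\item[(F1)] For every $z$, we have $|W|^{-1}\sum_{x\in W}\|x-z\|^2=\rho_W^2+\|c_W-z\|^2$.
\item[(F2)] Some point of $\Av_u(W)$ is within $\rho_W/\sqrt u$ of $c_W$. Indeed, the average of $u$ independent random entries has mean squared error $\rho_W^2/u$. This is Maurey's argument \citep{pisier1981}.
\item[(F3)] If $K$ points with pairwise distances at least $D$ lie in a ball of radius $R$, then $1/K\ge1-2R^2/D^2$. Indeed, their variance is at least $D^2(K-1)/(2K)$ and at most $R^2$ \citep[cf.][]{rankin1955}.
\end{itemize}

\section{Lossless Jigsaw -- FeLA}

Algorithm~\ref{alg:main} gives the overall procedure. In describing it we rescale so that $r=1$, and we write $t_+=\max\{t,0\}$.

\begin{algorithm}[h]
\caption{Federated Lossless Aggregation (\FeLA)}
\label{alg:main}
\begin{algorithmic}[1]
\FOR{each client $m=1,\dots,M$}
\STATE Divide $\sD_m$ into pieces (Section~\ref{sec:client}).
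\STATE Send $(|P|,c_P,\rho_P)$ for each piece $P$ (Section~\ref{sec:radius}).
\ENDFOR
\STATE Group the received pieces (Section~\ref{sec:server}).
\STATE \textbf{return} the mean of the centroids in each group, weighted by piece size
\end{algorithmic}
\end{algorithm}

\paragraph{Privacy concern.}
A piece of size one reveals a data point. We study accuracy and communication, and make no privacy claim.

\subsection{Client Update Algorithm}
\label{sec:client}

For arbitrary partitions, a client starts with singleton pieces. While it has more than $q$ pieces, it applies a \emph{pair rule} to the unweighted list $Y$ of their centroids and merges the two selected pieces. The simplest rule selects a closest pair. We use it with $q=k$ when $\kappa>4$, and with $q=\lfloor k(\kappa/(\kappa-2))^d\rfloor$ when $\kappa\le1+\sqrt2$.

For $1+\sqrt2<\kappa\le4$ we use the \emph{level rule} in Algorithm~\ref{alg:level}, which is valid for all $\kappa>1+\sqrt2$. It finds a scale at which the concentration of $Y$ rises sharply. The densest region at that scale comes almost entirely from one ball, and its two most central entries can be merged safely. Set
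\[
(\kappa_0,L)=\begin{cases}(2\sqrt2,\,1)&\text{if }\kappa>2\sqrt2,\\(1+\sqrt2,\,k)&\text{otherwise,}\end{cases}
\qquad\epsilon=\min\Big\{\kappa-\kappa_0,\frac1{100}\Big\},\qquad A=\frac{10^4}{\epsilon^2},\qquad u=\Big\lceil\frac2\epsilon\Big\rceil.
\]
For $j=0,\dots,50$, the levels, thresholds and budget are
\begin{align}
a_j=\frac{(1+\epsilon)j}{50},\qquad T_j=\begin{cases}A^j&j\le20,\\LA^j&j>20,\end{cases}\qquad q=\Big\lceil\frac{2kT_{50}}\epsilon\Big\rceil.\label{eq:q}
\end{align}

\begin{algorithm}[h]
\caption{\FeLA\ - LevelRule}
\label{alg:level}
\begin{algorithmic}[1]
\STATE \textbf{input} a list $Y$ of more than $q$ centroids
\STATE For $j=0,\dots,50$, compute $\Phi_j=\max_{z\in\Av_u(Y)}\sum_{y\in Y}(a_j-\|y-z\|^2)_+$.
\STATE Take the smallest $j$ with $\Phi_j\ge T_j$, and a point $z$ attaining $\Phi_j$.
\STATE Let $S$ be the sublist of entries $y\in Y$ with $\|y-z\|^2<a_j$.
\STATE \textbf{return} the two entries of $S$ nearest to $c_S$
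\end{algorithmic}
\end{algorithm}

Under label skew, $\sD_m$ is itself a sample from the ball model. The client can then run Algorithm~\ref{alg:peel} below on its singletons, with the threshold $N_1$ of Theorem~\ref{thm:main}. Each group becomes one piece, and ungrouped points remain singletons.

\subsection{Radius Assign Algorithm}
\label{sec:radius}

The radius attached to $c_P$ is the root mean square radius $\rho_P$. The triple $(|P|,c_P,\rho_P)$ is equivalent to the clustering feature of BIRCH \citep{zhang1996}. By (F1) and convexity, for all $a$ and $z$,
\begin{align}
|P|\,\big(a-\rho_P^2-\|c_P-z\|^2\big)_+\le\sum_{x\in P}\big(a-\|x-z\|^2\big)_+.\label{eq:jensen}
\end{align}
Equality holds if $P\subseteq X_s$, $z=\theta_s^*$ and $a\ge1$. A pure piece therefore keeps its full contribution at its own center, and gains nothing anywhere else.

\subsection{Server Aggregation Algorithm}
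\label{sec:server}

When $\kappa>4$, the server can merge closest pairs until $k$ pieces remain. For general $\kappa>2$ it runs Algorithm~\ref{alg:peel}, with the threshold $N_0$ of Theorem~\ref{thm:main} and the constants
\[
\gamma=\min\{\kappa-2,1\},\quad\beta=\frac{\gamma^3}{216},\quad\zeta=\frac{\beta^2}{40},\quad h=\lceil\zeta^{-2}\rceil,\quad a=1+\beta,\quad g=a-\frac d{d+2}.
\]

\begin{algorithm}[h]
\caption{\FeLA\ - Aggregation}
\label{alg:peel}
\begin{algorithmic}[1]
\STATE \textbf{input} summaries $(|P|,c_P,\rho_P)$, threshold $N$
\WHILE{ungrouped pieces remain}
\STATE Let $Y$ list their centroids, and let $F(z)=\sum_{P\text{ ungrouped}}|P|\,(a-\rho_P^2-\|c_P-z\|^2)_+$.
\STATE Choose $z\in\Av_h(Y)$ maximizing $F$. If $F(z)<N(g-8\zeta)$, leave the loop.
\STATE Form a group from the ungrouped pieces with $\|c_P-z\|\le1+\gamma/2$.
\ENDWHILE
\STATE \textbf{return} the groups
\end{algorithmic}
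\end{algorithm}

\subsection{Theoretical Analysis}

\begin{theorem}[Main Theorem]
\label{thm:main}
For every $\kappa>2$ there is a constant $C_\kappa$ with the following property. Let $\delta\in(0,1)$, $N_0=\lceil C_\kappa\log(6k/\delta)\rceil$ and $N_1=\lceil C_\kappa\log(6kM/\delta)\rceil$. Suppose that
\[
\Delta_{min}\ge\kappa r\qquad\text{and}\qquad n_s\ge N_0\quad\text{for all }s\in[k].
\]
With probability at least $1-\delta$, \FeLA outputs exactly $k$ centroids, which after relabeling satisfy
\begin{align}
c_s^*=\bar x_s\qquad\text{and}\qquad\|c_s^*-\theta_s^*\|\le\frac{1+\sqrt{2\log(3k/\delta)}}{\sqrt{n_s}}\;r\qquad\text{for all }s\in[k],\label{eq:main}
\end{align}
and each client sends at most $q$ pieces, where $q$ is as follows.
\begin{itemize}
\item[(a)] For an arbitrary partition,
\[
q=\begin{cases}k&\text{if }\kappa>4,\\O_\kappa(k)&\text{if }2\sqrt2<\kappa\le4,\\O_\kappa(k^2)&\text{if }1+\sqrt2<\kappa\le2\sqrt2,\\k\,(\kappa/(\kappa-2))^d&\text{if }2<\kappa\le1+\sqrt2.\end{cases}
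\]
\item[(b)] Under label skew, $q=kN_1$ for every $\kappa>2$. If every $n_{m,s}$ is either zero or at least $N_1$, then $q=k$.
\end{itemize}
For fixed $\kappa$, the number of arithmetic operations is polynomial in $|\sD|$ and $d$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. We comment on the two kinds of hypothesis.
\begin{itemize}
\item \textbf{Separation Condition.} Any family of disjoint balls satisfies it for some $\kappa>2$. It involves none of $k$, $d$, $M$ and $\Delta_{max}$. For $\kappa>4$, which includes every instance satisfying \eqref{eq:old}, the closest-pair version takes only $k$ as input, as \FeCA does. For smaller separation, the algorithm is also given $r$ and $\kappa$.
\item \textbf{Technical Assumptions.} The sample size condition concerns the pooled data. A client may hold a single point, and the clusters may be arbitrarily unbalanced. The constants, including the exponent of the running time, are very large. We have not optimized them and report no experiments.
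\end{itemize}

\subsection{Discussions on Heterogeneity}

Large IID clients fall under the last sentence of part (b). In the setting of \citet{xu2024}, the same budget of $k$ centroids therefore gives lossless recovery whenever the balls are disjoint. Label skew costs at most a logarithmic factor. The larger costs in part (a) arise only when points are assigned according to their positions inside the balls.

\section{Lower Bounds}

A \emph{$b$-bit protocol} lets each client send one string of $b$ bits, computed from its data and shared randomness. All parties know $k$, $r$, $\kappa$ and the cluster sizes, and computation is unrestricted. Since a finite message cannot specify a real vector exactly, we ask for the means up to inverse polynomial precision.

\begin{theorem}
\label{thm:lower}
Fix $\kappa>2$ with $\kappa\notin\{1+\sqrt2,2\sqrt2\}$. There are $c,C>0$, depending only on $\kappa$, such that the following holds for $d\ge C\log k$, $M\ge2$ and $n_1=\dots=n_k=n\ge C^d$. Call a placement of the centers admissible if $\Delta_{min}\ge\kappa r$ and all centers have norm at most $Ckr$. Suppose that, for every admissible placement and every partition rule, a $b$-bit protocol with probability at least $2/3$ outputs $k$ points that match $\bar x_1,\dots,\bar x_k$ within $r/n^2$. Then
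\[
b\ge\frac14\,Q\,d\log_2n,\qquad\text{where}\quad Q=\begin{cases}k&\text{if }\kappa>2\sqrt2,\\\lfloor k/2\rfloor^2&\text{if }1+\sqrt2<\kappa<2\sqrt2,\\\lfloor e^{cd}\rfloor&\text{if }\kappa<1+\sqrt2.\end{cases}
\]
Conversely, \FeLA with rounded summaries solves this problem with $b=O_\kappa(Qd\log n)$ in the first two cases and $b=e^{O_\kappa(d)}\log n$ in the third.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The quadratic case has a simple picture. A client holds $k/2$ bundles, each made of $k/2$ nearly orthogonal points on a sphere of radius about $r$. Each bundle fits in one ball. However, any one bundle could instead come from $k/2$ different balls, whose centers are about $2\sqrt2\,r$ apart. The client cannot tell which bundle is split, so it must describe all $k^2/4$ points.

\begin{remark}
\label{rem:critical}
Neither threshold belongs to the cheaper regime. For $d\ge k$ and $n$ large enough in terms of $d$, the lower bound holds with $Q=\lfloor k/2\rfloor^2$ at $\kappa=2\sqrt2$, and with $Q=d+1$ at $\kappa=1+\sqrt2$. Thus a dimension-independent number of rounded centroids suffices if and only if $\kappa>1+\sqrt2$, and $O(k)$ suffice if and only if $\kappa>2\sqrt2$.
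\end{remark}

\section{Conclusions and Future Works}

In the Stochastic Ball Model, one round of communication can reproduce the pooled cluster means for any disjoint balls and any division of the data. The cost per client is linear in $k$, quadratic in $k$, or exponential in the dimension, according to the separation.

\paragraph{Towards other settings.}
Our lower bounds concern lossless recovery. They leave open whether short messages can estimate $\theta_s^*$ to accuracy $O(r/\sqrt{n_s})$ under arbitrary partitions when $\kappa<1+\sqrt2$. It would also be useful to reach the same thresholds with practical constants, or with unknown and unequal radii.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We take $r=1$ throughout. The argument has three steps.
\begin{itemize}
\item \textbf{Step 1.} The pair rules keep all pieces pure. This step is deterministic.
\item \textbf{Step 2.} With high probability, Algorithm~\ref{alg:peel} correctly assembles every division of the sample into pure pieces.
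\item \textbf{Step 3.} We combine the two statements and bound the error of the sample means.
\end{itemize}

\subsection{Step 1 (The pair rules preserve purity)}

Let $Y$ be a list of points of $\bigcup_s\B_s$.

\begin{lemma}
\label{lem:closest}
Suppose that $\kappa>4$ and $|Y|>k$, or that $|Y|>k(\kappa/(\kappa-2))^d$. Then every closest pair of $Y$ lies in one ball.
\end{lemma}

\begin{proof}
Points of different balls are at distance at least $\kappa-2$, so it suffices to find a closer pair. In the first case two entries share a ball, and their distance is at most $2<\kappa-2$. In the second case some $\B_s$ contains more than $(\kappa/(\kappa-2))^d$ entries. The open balls of radius $(\kappa-2)/2$ around these entries lie in a ball of radius $\kappa/2$. Comparing volumes shows that two of them intersect.
\end{proof}

\begin{lemma}
\label{lem:level}
Suppose that $\kappa>1+\sqrt2$ and $|Y|>q$, with $q$ as in \eqref{eq:q}. Then Algorithm~\ref{alg:level} is well defined and returns two entries of the same ball.
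\end{lemma}

\begin{proof}
If a nonempty sublist $W$ of $Y$ lies in one ball, then $\rho_W\le1$. By (F2), some point of $\Av_u(Y)$ has squared distance at most $\epsilon/2$ from $c_W$. Evaluating the score there and using (F1) gives
\begin{align}
\Phi_i\ge|W|\,(a_i-\rho_W^2-\epsilon/2),\qquad i=0,\dots,50.\label{eq:phi}
\end{align}

\emph{The level exists.} Some ball contains more than $q/k\ge2T_{50}/\epsilon$ entries, so \eqref{eq:phi} gives $\Phi_{50}\ge T_{50}$. Also $\Phi_0=0<T_0$. The chosen level therefore satisfies $j\ge1$. Each entry of $S$ contributes at most $a_j\le1.01$ to $\Phi_j$, so
\begin{align}
|S|\ge T_j/1.01,\qquad\Phi_{j-1}<T_{j-1}\le T_j/A.\label{eq:jump}
\end{align}

\emph{One ball dominates $S$.} Split $S$ into its nonempty parts $S_s=S\cap\B_s$. By (F1),
\begin{align}
\rho_{S_s}^2+\|c_{S_s}-z\|^2\le a_j,\qquad\rho_{S_s}^2+\|c_{S_s}-\theta_s^*\|^2\le1.\label{eq:parts}
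\end{align}
Call a part \emph{remote} if $\|c_{S_s}-z\|\ge1/5$. The means of different parts are at distance at least $\kappa-2>2/5$, so at most one part is not remote. A remote part has $\rho_{S_s}^2\le a_j-0.04$, and hence
\[
a_{j-1}-\rho_{S_s}^2-\epsilon/2\ge0.04-0.0202-0.005>0.01.
\]
By \eqref{eq:phi} and \eqref{eq:jump}, every remote part has at most $H:=100T_j/A$ entries. We claim that the remote parts have at most $10H/\epsilon$ entries in total.
\begin{itemize}
\item Suppose $\kappa>2\sqrt2$. The center of each ball meeting $S$ is within $R=2+\epsilon/2$ of $z$. Apply (F3) with $D=2\sqrt2+\epsilon$. The number $K$ of parts satisfies
\[
\frac1K\ge1-\frac{2R^2}{D^2}\ge1-\frac{\sqrt2R}D=\frac{(1-1/\sqrt2)\,\epsilon}{2\sqrt2+\epsilon}>\frac\epsilon{10}.
\]
\item Suppose $\kappa\le2\sqrt2$ and $j\le20$. The center of each ball meeting $S$ is within $1+\sqrt{0.404}<1.64$ of $z$. Since $1-2(1.64)^2/(1+\sqrt2)^2>1/13$, fact (F3) allows at most $12$ such centers. The total is at most $12H$.
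\item Suppose $\kappa\le2\sqrt2$ and $j>20$. Then $\Phi_{20}<A^{20}$ and $T_j\ge kA^{21}$. By \eqref{eq:phi} with $a_{20}\ge0.4$, a part with $\rho_{S_s}^2\le0.38$ has at most $100A^{20}$ entries. Together these parts have at most $100kA^{20}\le H$ entries. For any other part, \eqref{eq:parts} gives $\|\theta_s^*-z\|\le\sqrt{0.62}+\sqrt{0.63}<1.64$, so there are at most $12$ other parts. The total is at most $13H$.
\end{itemize}
As $13\le10/\epsilon$, the claim holds. Moreover $10H/\epsilon=\epsilon T_j/10\le0.101\,\epsilon|S|$. Thus one part $S_t$ is not remote, and it contains all but a fraction $p\le0.101\,\epsilon$ of $S$.

\emph{The two central entries lie in $\B_t$.} Every entry of $S$ is within $1+2\sqrt{1.01}<\sqrt{10}$ of $\theta_t^*$. Therefore (F1) gives
\[
\rho_S^2+\|c_S-\theta_t^*\|^2\le1+9p\le1+0.91\,\epsilon.
\]
Let $y$ be either returned entry. At least $|S|-1$ entries are as far from $c_S$ as $y$ is. Using $\rho_S^2\le1.01$ and $|S|\ge A/1.01$, we get
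\[
\|y-c_S\|^2\le\frac{|S|}{|S|-1}\,\rho_S^2\le\rho_S^2+0.01\,\epsilon.
\]
Combining the last two displays,
\[
\|y-\theta_t^*\|^2\le2\|y-c_S\|^2+2\|c_S-\theta_t^*\|^2\le2(1+\epsilon)<(\sqrt2+\epsilon)^2\le(\kappa-1)^2.
\]
Every point of another ball is at distance at least $\kappa-1$ from $\theta_t^*$. Hence $y\in\B_t$.
\end{proof}

\subsection{Step 2 (Aggregation of pure pieces)}

Put $\bar a=a+7\zeta$, so that $1+\beta\le\bar a\le1+2\beta$. Note that $13\zeta<g\le1$. Call a point \emph{off-center} if it is at distance at least $\gamma/4$ from every $\theta_s^*$. We first bound the expected score of such a point, with a margin that does not depend on $k$ or $d$.

\begin{lemma}
\label{lem:volume}
If $z$ is off-center and $x_s$ is uniform on $\B_s$, then
\[
\sum_{s=1}^k\mathbb E\,(\bar a-\|x_s-z\|^2)_+\le g-13\zeta.
\]
\end{lemma}

\begin{proof}
Let $E_s(t)=\{x\in\B_s:\|x-z\|^2\le t\}$, and let $V(t)$ be the total volume of these sets divided by the volume of a unit ball. The sum in the statement equals $\int_0^{\bar a}V(t)\,dt$. The balls are disjoint, so $V(t)\le t^{d/2}$.

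For $1\le t\le\bar a$ we use the gaps between the balls. Dilate each $E_s(t)$ about $\theta_s^*$ by the factor $\mu=1+\gamma/2\le3/2$. Since $2\mu\le\kappa$, the images have disjoint interiors. The image $x'=\mu x+(1-\mu)\theta_s^*$ of a point $x\in E_s(t)$ satisfies
\begin{align*}
\|x'-z\|^2&=\mu\|x-z\|^2+\mu(\mu-1)\|x-\theta_s^*\|^2-(\mu-1)\|\theta_s^*-z\|^2\\
&\le\mu^2+\mu(t-1)-\frac{\gamma^3}{32}\le\mu^2\Big(1+2\beta-\frac{\gamma^3}{72}\Big)=\mu^2(1-\beta).
\end{align*}
Comparing volumes gives $V(t)\le(1-\beta)^{d/2}\le1-\beta/2$. Consequently
\[
\int_0^{\bar a}V(t)\,dt\le\frac2{d+2}+(\bar a-1)\Big(1-\frac\beta2\Big)\le g+7\zeta-\frac{\beta^2}2=g-13\zeta.\qedhere
\]
\end{proof}

The next lemma allows rounding. A report $(|P|,\tilde c_P,\tilde\rho_P)$ is \emph{accurate} if $(\tilde c_P,\tilde\rho_P)$ is within $\zeta$ of $(c_P,\rho_P)$ in $\R^{d+1}$.

\begin{lemma}
\label{lem:peel}
There is a constant $C_\kappa$ such that the following holds for any sizes $n_s\ge0$, any $\delta'\in(0,1)$ and any threshold $N\ge C_\kappa\log(2k/\delta')$. With probability at least $1-\delta'$, simultaneously for all divisions of the sample into pure pieces and all accurate reports:
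\begin{itemize}
\item[(i)] each group formed by Algorithm~\ref{alg:peel} consists of exactly the pieces of one cluster;
\item[(ii)] every cluster with $n_s\ge N$ becomes a group.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{A good event.} Let $\mathcal N=\{N\}\cup\{n_s:n_s\ge N\}$, and let $X^{(n)}=\bigcup_{s:n_s\le n}X_s$. Consider two properties, which depend only on the sample.
\begin{itemize}
\item[(E1)] If $n_s\ge N$, then $\rho_{X_s}^2\le\frac d{d+2}+\zeta$.
\item[(E2)] For every $n\in\mathcal N$ and every off-center $z'\in\Av_h(X^{(n)})$,
\[
\sum_{x\in X^{(n)}}(\bar a-\|x-z'\|^2)_+<n(g-8\zeta).
\]
\end{itemize}
For $x\in X_s$, the variable $\|x-\theta_s^*\|^2$ lies in $[0,1]$ and has mean $d/(d+2)$. By (F1) and Hoeffding's inequality, (E1) fails with probability at most $ke^{-2\zeta^2N}$.

For (E2), take $C_\kappa$ so large that $2h\le\zeta n$ and $h\log n\le\zeta^2n$ for all $n\ge N$. Fix $n$ and one of the at most $(kn)^h$ tuples of $h$ sample indices in $X^{(n)}$. Condition on the points with these indices, and suppose that their average $z'$ is off-center. These points contribute at most $2h\le\zeta n$ to the sum. The other terms are independent and lie in $[0,2]$. Each ball supplies at most $n$ of them, so by Lemma~\ref{lem:volume} their sum has mean at most $n(g-13\zeta)\le n$, and hence variance at most $2n$. By Bernstein's inequality, this sum exceeds its mean by $4\zeta n$ or more with probability at most
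\[
\exp\Big(-\frac{16\zeta^2n^2}{4n+16\zeta n/3}\Big)\le e^{-3\zeta^2n}.
\]
A union bound shows that (E1) and (E2) both hold, except with probability at most $(2k+1)k^he^{-2\zeta^2N}$. This is at most $\delta'$ for large $C_\kappa$. We assume (E1) and (E2) from now on.

\emph{Stability of the score.} Define
\[
e_P(z)=\sqrt{\rho_P^2+\|c_P-z\|^2},\qquad\tilde e_P(z)=\sqrt{\tilde\rho_P^2+\|\tilde c_P-z\|^2}.
\]
If $\|z-z'\|\le2\zeta$, the triangle inequality in $\R^{d+1}$ gives $|\tilde e_P(z)-e_P(z')|\le3\zeta$. When either number is at most $\sqrt a$, their squares differ by at most $6\zeta\sqrt a+9\zeta^2\le7\zeta$. It follows that
\begin{align}
\big(a-7\zeta-e_P(z')^2\big)_+\le\big(a-\tilde e_P(z)^2\big)_+\le\big(\bar a-e_P(z')^2\big)_+.\label{eq:stable}
\end{align}

We now argue by induction over the iterations. Suppose that all groups formed so far satisfy (i), so that the ungrouped pieces make up whole clusters.

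\emph{A large cluster gives a large score.} Let $X_s$ be ungrouped with $n_s\ge N$. List the true centroids of its pieces, repeating $c_P$ exactly $|P|$ times. This list lies in $\B_s$ and has mean $\bar x_s$. By (F2), an average of $h$ entries is within $\zeta$ of $\bar x_s$. The corresponding average $z_s$ of reported centroids is a candidate, and $\|z_s-\bar x_s\|\le2\zeta$. By \eqref{eq:stable}, (F1) and (E1),
\begin{align}
F(z_s)\ge n_s\,(a-7\zeta-\rho_{X_s}^2)\ge n_s(g-8\zeta).\label{eq:high}
\end{align}
In particular, the algorithm cannot stop while $X_s$ is ungrouped.

\emph{A large score identifies a cluster.} Suppose that the algorithm forms a group around $z$. Let $n\in\mathcal N$ be the maximum of $N$ and the sizes of the ungrouped clusters. The stopping rule and \eqref{eq:high} give $F(z)\ge n(g-8\zeta)$.

The point $z$ is the average of the reported centroids of some ungrouped pieces $P_1,\dots,P_h$. Draw one uniform point from each $P_i$, independently. Their average has mean $h^{-1}\sum_ic_{P_i}$ and mean squared deviation at most $1/h\le\zeta^2$. Hence some $z'\in\Av_h(X^{(n)})$ satisfies $\|z-z'\|\le2\zeta$. By \eqref{eq:stable} and \eqref{eq:jensen},
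\[
n(g-8\zeta)\le F(z)\le\sum_{x\in X^{(n)}}(\bar a-\|x-z'\|^2)_+.
\]
By (E2), $z'$ is not off-center. So $\|z-\theta_s^*\|<\gamma/4+2\zeta$ for some $s$.

The reported centroid of any piece of $X_s$ is then within $1+\gamma/4+3\zeta<1+\gamma/2$ of $z$. The reported centroid of any other piece is at distance at least $1+3\gamma/4-3\zeta>1+\gamma/2$. The new group thus consists of exactly the ungrouped pieces of $X_s$. It is nonempty, because $F(z)>0$ forces some ungrouped reported centroid to be within $\sqrt a<1+\gamma/2$ of $z$. By the induction hypothesis it contains all pieces of $X_s$. This proves (i) and shows that at most $k$ groups are formed. Statement (ii) now follows from \eqref{eq:high}.
\end{proof}

\subsection{Step 3 (Proof of Theorem~\ref{thm:main})}

\begin{proof}
In case (a), singletons are pure, and the centroid of a pure piece lies in its ball. By Lemmas~\ref{lem:closest} and~\ref{lem:level}, every merge preserves purity. Each client therefore sends at most $q$ pure pieces. For the level rule, \eqref{eq:q} gives $q=O_\kappa(kL)$, as claimed.

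In case (b), apply Lemma~\ref{lem:peel} to each $\sD_m$ with $N=N_1$ and $\delta'=\delta/(3M)$. Except with probability $\delta/3$, all pieces on all clients are pure. Each local cluster becomes either one piece or fewer than $N_1$ singletons, and it becomes one piece whenever $n_{m,s}\ge N_1$. This gives both values of $q$.

Next apply Lemma~\ref{lem:peel} to $\sD$ with $N=N_0$ and $\delta'=\delta/3$. Its conclusion holds for all divisions into pure pieces, so it covers the division produced by the clients, however that division depends on the data. The groups are exactly $X_1,\dots,X_k$, and their weighted means are $\bar x_1,\dots,\bar x_k$. If instead $\kappa>4$ and the server merges closest pairs, Lemma~\ref{lem:closest} shows that it ends with $k$ pure pieces. These cover $k$ nonempty clusters, so they are the clusters.

Finally, $\mathbb E\|\bar x_s-\theta_s^*\|\le1/\sqrt{n_s}$, and changing one point changes this norm by at most $2/n_s$. McDiarmid's inequality gives
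\[
\mathbb P\big(\|\bar x_s-\theta_s^*\|>(1+t)/\sqrt{n_s}\big)\le e^{-t^2/2}.
\]
Take $t=\sqrt{2\log(3k/\delta)}$ and a union bound over $s$. This proves \eqref{eq:main} with total failure probability at most $\delta$. There are $O(|\sD|)$ iterations in all, and each examines $O(|\sD|^{O_\kappa(1)})$ candidates, which gives the running time.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Again take $r=1$. Call disjoint closed balls $U_1,\dots,U_Q$ of radius $\xi\le1/10$ an \emph{ambiguous family} if, for every $j\in[Q]$, there is an admissible placement in which each $U_i$ lies inside a cluster ball, and the cluster ball containing $U_j$ contains no other $U_i$. We call it placement $j$.

\subsection{Step 1 (Ambiguity forces long messages)}

The following lemma is the usual information argument for the index problem, adapted to random samples.

\begin{lemma}
\label{lem:index}
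If an ambiguous family exists and $n\ge\max\{\xi^{-d}\log(6Q),\,16/\xi^2,\,2/(\kappa-2)\}$, then every protocol with the guarantee in Theorem~\ref{thm:lower} has $b\ge\frac14Qd\log_2n$.
\end{lemma}

\begin{proof}
Fix $j$ and sample from placement $j$. Let $E$ be the event that every $U_i$ contains a sample point. Then $\mathbb P(E)\ge1-Q(1-\xi^d)^n\ge5/6$. On $E$, give client 1 the first sample point $y_i$ in each $U_i$, and give all other points to client 2. Outside $E$, give everything to client 2. Conditioned on $E$, the protocol succeeds with probability at least $1/2$. We condition on $E$ from now on.

Record, for each sample point, which $U_i$ contains it, if any. Given this record the points are independent, and those in $U_i$ are uniform on $U_i$. The record determines which indices go to client 1. Hence $y=(y_1,\dots,y_Q)$ is uniform on $U_1\times\dots\times U_Q$ and independent of $\sD_2$. Let $\Omega$ be the randomness of the protocol and let $\Pi$ be the message of client 1. The joint law of $(y,\Omega,\Pi)$ does not depend on $j$.

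Let $\B_s$ be the ball containing $U_j$, and let $\hat c$ be the output point nearest to $\theta_s^*$. Since $2/n^2<\kappa-2$, success implies $\|\hat c-\bar x_s\|\le1/n^2$. Client 2 holds every point of $X_s$ except $y_j$. Therefore
\[
\hat y=n\hat c-\sum_{x\in\sD_2\cap\B_s}x,
\]
which is a function of $(\Pi,\Omega,\sD_2)$, satisfies $\|\hat y-y_j\|\le1/n$ with probability at least $1/2$. Under the product of the marginal laws of $\hat y$ and $y_j$, this event has probability at most $(\xi n)^{-d}$. The data processing inequality for relative entropy gives, in bits,
\[
I(y_j;\Pi\mid\Omega)=I(y_j;\Pi,\Omega,\sD_2)\ge I(y_j;\hat y)\ge\frac d2\log_2(\xi n)-1\ge\frac d4\log_2n.
\]
The last step uses $\xi^2n\ge16$. Since the $y_j$ are independent given $\Omega$,
\[
b\ge I(y;\Pi\mid\Omega)\ge\sum_{j=1}^QI(y_j;\Pi\mid\Omega)\ge\frac14Qd\log_2n.\qedhere
\]
\end{proof}

\subsection{Step 2 (Proof of Theorem~\ref{thm:lower} and Remark~\ref{rem:critical})}

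\begin{proof}
For $0<\omega\le1/10$ and $\ell\le e^{\omega^2d/4}$, there are unit vectors $v_1,\dots,v_\ell\in\R^d$ with pairwise inner products at most $\omega$. Indeed, for independent uniform points of $\{\pm d^{-1/2}\}^d$, each pair violates this bound with probability at most $e^{-\omega^2d/2}$. Below, $\omega$ and $\xi$ are small constants depending on $\kappa$. Any unused centers are placed along a line, $\kappa$ apart and at distance at least $\kappa$ from the others. All centers then have norm $O_\kappa(k)$.

\emph{Case $\kappa>2\sqrt2$.} Fix one admissible placement, and center $U_s$ at $\theta_s^*$. This gives $Q=k$.

\emph{Case $1+\sqrt2<\kappa<2\sqrt2$.} Let $\ell=\lfloor k/2\rfloor$, which is allowed because $d\ge C\log k$. Take points $o_1,\dots,o_\ell$ spaced $8$ apart on a line. Center the $Q=\ell^2$ small balls at
\[
o_i+(1-\xi)v_{i'},\qquad i,i'\in[\ell].
\]
They are disjoint. To isolate those around $o_i$, put cluster centers at the $\ell-1$ points $o_t$ with $t\ne i$, and at the $\ell$ points $o_i+2(1-\xi)v_{i'}$. This uses $2\ell-1\le k$ centers. Every small ball is centered at distance $1-\xi$ from a cluster center, so it lies in that cluster ball. Each small ball around $o_i$ has a cluster ball to itself. The separation among these centers is at least
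\begin{align}
2(1-\xi)\sqrt{2-2\omega},\label{eq:sep2}
\end{align}
which exceeds $\kappa$ for small $\omega$ and $\xi$.

\emph{Case $\kappa<1+\sqrt2$.} Let $Q=\ell=\lfloor e^{\omega^2d/4}\rfloor$ and $\alpha=(1-\xi)/\sqrt{2+2\omega}$. Center $U_i$ at $\alpha v_i$. These balls are disjoint because $\alpha\sqrt{2-2\omega}>2\xi$. In placement $j$, set
\[
\theta_1^*=-\alpha v_j,\qquad\theta_2^*=(\alpha+1-\xi)v_j.
\]
Then $U_j\subseteq\B_2$. For $i\ne j$ we have $\|\alpha v_i-\theta_1^*\|\le\alpha\sqrt{2+2\omega}=1-\xi$, so $U_i\subseteq\B_1$. The distance between the two centers is
\begin{align}
(1-\xi)\big(1+\sqrt{2/(1+\omega)}\big),\label{eq:sep1}
\end{align}
which exceeds $\kappa$ for small $\omega$ and $\xi$.

In each case $\log Q=O(d)$, so $n\ge C^d$ meets the hypothesis of Lemma~\ref{lem:index} when $C$ is large. This proves the lower bounds, with $c=\omega^2/4$.

For the upper bounds, use the level rule if $\kappa>1+\sqrt2$ and the closest-pair rule otherwise. Use Algorithm~\ref{alg:peel} on the server, with $\delta=1/3$. For large $C$ we have $n\ge\max\{N_0,k,d\}$ and $1/n^2\le\zeta$. Round each $(c_P,\rho_P)$ to Euclidean accuracy $1/n^2$ and send $|P|$ exactly. This takes $O_\kappa(d\log n)$ bits per piece. The reports are accurate, so by Lemma~\ref{lem:peel} the groups are correct with probability at least $2/3$. Each output is then within $1/n^2$ of its $\bar x_s$. The budgets are $q=O_\kappa(k)$, $q=O_\kappa(k^2)$ and $q\le k(\kappa/(\kappa-2))^d=e^{O_\kappa(d)}$ in the three cases.

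For Remark~\ref{rem:critical}, take the $v_i$ among the $d+1$ vertices of a regular simplex on the unit sphere, so that $\omega=-1/d$. For $\xi$ small enough in terms of $d$, expression \eqref{eq:sep2} exceeds $2\sqrt2$ and expression \eqref{eq:sep1} exceeds $1+\sqrt2$. The same two constructions give ambiguous families of sizes $\lfloor k/2\rfloor^2$ and $d+1$, and Lemma~\ref{lem:index} applies.
\end{proof}

\end{document}
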